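# Quantum algorithm for support matrix machines with optimal dependence on threshold and precision

Claude

*Autonomous unpublished manuscript*

We give a quantum algorithm that carries out the entire training of a least-squares support matrix machine (SMM). It uses $\tilde O(\lambda^{-4}\tau^{-1}\varepsilon^{-1})$ queries, where $\lambda$ and $\tau$ weight the Frobenius and nuclear penalties and $\varepsilon$ is the error in the regression matrix. The number and size of the training matrices enter only through logarithms. For fixed $\lambda$ we prove a lower bound that matches up to logarithms. We also determine, up to logarithms, the complexity of quantum singular value thresholding (QSVT) when the thresholded matrix has norm at least $s$. It is $1/(\tau s\varepsilon)$ with a quantum random access memory, $1/(\tau^2s\varepsilon)$ with a state-preparation unitary, and $1/(\tau^2s\varepsilon)^2$ with copies of the input state.

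## I. INTRODUCTION

Many quantum learning algorithms apply a function of a matrix to a state. Examples are matrix inversion [1], principal component analysis [2] and least-squares support vector machines [3], all now covered by polynomial transformations of block encodings [4]. Models whose solution is a nonlinear fixed point are harder. Nesting the circuits multiplies their costs, while reading out each iterate costs at least its dimension.

The SMM of Luo *et al.* [5] is such a model. It classifies $p\times q$ matrices from $n$ examples under a nuclear-norm penalty. Duan, Yuan, Liu and Li [6] introduced its least-squares form and two quantum subroutines for it: a matrix inversion costing $O[\kappa^3\varepsilon^{-3}\log(npq)]$ and a QSVT algorithm costing $O[\kappa^3\varepsilon^{-3}\log(pq)]$, where $\kappa$ is a condition number. Refinements appear in Refs. [7,8]. These costs are per subroutine call. Each round in Ref. [6] also extracts $n$ coefficients and rebuilds the regression matrix, and the accumulated error is not analyzed. We know of no earlier bound on the whole training that is polylogarithmic in $npq$.

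This paper makes two contributions. First, we train the model and classify a new matrix with $\tilde O(\lambda^{-4}\tau^{-1}\varepsilon^{-1})$ queries in total, and show that $\tilde\Omega(\tau^{-1}\varepsilon^{-1})$ are necessary. Second, we obtain matching upper and lower bounds for QSVT:

| Access to the matrix | Direct use of Refs. [2,4] | This paper |
|---|---|---|
| (a) memory queries | $\tilde O(\tau^{-1}s^{-2}\varepsilon^{-1})$ | $\tilde\Theta(\tau^{-1}s^{-1}\varepsilon^{-1})$ |
| (b) state preparation | $\tilde O(\tau^{-2}s^{-2}\varepsilon^{-1})$ | $\tilde\Theta(\tau^{-2}s^{-1}\varepsilon^{-1})$ |
| (c) copies | $\tilde O(\tau^{-4}s^{-6}\varepsilon^{-3})$ | $\tilde\Theta(\tau^{-4}s^{-2}\varepsilon^{-2})$ |

The middle column applies one polynomial of error $s\varepsilon$ and then amplifies or repeats. For $\tau^2,s\ge1/\kappa$, row (b) replaces the $\kappa^3\varepsilon^{-3}$ of Ref. [6] by $\kappa^2\varepsilon^{-1}$.

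The main new step is to bound the adversary norm [10,11] of a fixed point directly from its defining equation, using double operator integrals [12]. Around it we use a subsampled covariance, as in statistical preconditioning [13], and random coordinate descent [14]. Our splitting of QSVT into levels is related to Refs. [15,16]. The algorithm for copies uses Jucys–Murphy elements [17]. The closest lower bounds we know concern spectrum estimation [18–20], which has a classical output and no parameter $s$. Ours draw on the polynomial method [21], moment matching [22], sample-to-query lifting [23] and reflection by symmetrization [24].

Section II reviews the model, Sec. III presents the algorithms and lower bounds, and Sec. IV concludes. The proofs are in the appendices.

## II. REVIEW OF SMMS

### A. Notations

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms. Let $\langle A,B\rangle=\operatorname{tr}A^TB$ and $|A\rangle=\sum_{ij}A_{ij}|i\rangle|j\rangle$. For $A=\sum_i\sigma_iu_iv_i^T$, singular value thresholding is
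$$\mathcal D_\tau(A)=\sum_i(\sigma_i-\tau)_+u_iv_i^T.$$
It is the proximal map of $\tau\|\cdot\|_*$ [25].

The parameters $\lambda,\tau,\varepsilon,s$ lie in $(0,1]$. Tildes hide polylogarithmic factors in the parameters and in $npq$. The letters $c,C$ denote positive absolute constants.

A circuit *encodes* a matrix or vector $M$ with normalization $a$ if $M/a$ is a block of its unitary. We use the following known facts.

- **(F1)** Normalizations multiply under products. A sum $\sum c_jM_j$ has an encoding with normalization $\sum|c_j|a_j$ [4].
- **(F2)** Let $H$ be Hermitian and encoded with normalization 1. If a real polynomial $P$ is bounded by $1/2$ on $[-1,1]$, then $O(\deg P)$ uses encode $P(H)$ with normalization 1 [4].
- **(F3)** An encoding of a vector $v$ can be changed from normalization $a$ to any $a'\ge2\|v\|$ with $\tilde O(1+a/a')$ uses [4].
- **(F4)** The norm of an encoded vector, or an encoded real scalar, can be estimated within $\eta$ with $\tilde O(1+a/\eta)$ uses [27].

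Implementation errors and failure probabilities enter these costs logarithmically, so we take them to be negligible.

### B. Support matrix machines

Given $X_i\in\mathbb R^{p\times q}$ with $\|X_i\|_F\le1$ and labels $y_i=\pm1$, the least-squares SMM is
$$(W^*,b^*)=\arg\min_{W,b}\ \frac\lambda2\|W\|_F^2+\tau\|W\|_*+\frac1{2n}\sum_{i=1}^n\big(y_i-\langle W,X_i\rangle-b\big)^2.\tag1$$
This is a rescaling of the model in Ref. [6]. If its loss weight, margin and nuclear weight are $\eta_0,\mu,\tau_0$, then $\lambda=1/(n\eta_0)$ and $\tau=\tau_0/(n\eta_0\mu)$. Thus $1/\lambda$ plays the role of the condition number of the regularized kernel. Our statements about dependence on $n$ are for given $\lambda$ and $\tau$.

A matrix $X$ with $\|X\|_F\le1$ is labeled by the sign of
$$h(X)=\langle W^*,X\rangle+b^*=\bar y+\langle W^*,X-\bar X\rangle,$$
where bars denote sample means. Put $Y_{ij}=(X_i-X_j)/\sqrt2$ and define the sample covariances
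$$\Sigma=\mathbb E_{ij}|Y_{ij}\rangle\langle Y_{ij}|,\qquad B=\mathbb E_{ij}\,(y_i-y_j)Y_{ij}/\sqrt2 .$$
Then $\|B\|_F\le1$, and $W^*$ minimizes $\frac12\langle W,(\lambda+\Sigma)W\rangle-\langle B,W\rangle+\tau\|W\|_*$.

## III. QUANTUM SMM

### A. Subsampled reformulation

Draw $m$ independent uniform pairs $(i,j)$ and call the resulting matrices $Y_1,\dots,Y_m$. For $r\in\mathbb R^m$ define
$$\mathcal YW=m^{-1/2}(\langle Y_a,W\rangle)_{a\le m},\qquad E=\Sigma-\mathcal Y^T\mathcal Y,\qquad B_r=B-\mathcal Y^Tr .$$
Independence gives $\mathbb E\|E\|_F^2\le4/m$, where $E$ is viewed as a $pq\times pq$ matrix. We keep $E$ in the problem, so the reformulation is exact even for small $m$. Set
$$\mathcal R(Z)=\max_W\Big\{\langle Z,W\rangle-\tfrac12\langle W,(\lambda+E)W\rangle-\tau\|W\|_*\Big\},\qquad \mathcal L(r)=\tfrac12\|r\|^2+\mathcal R(B_r).$$

**Theorem 1.** Suppose $\|E\|_F\le\lambda/2$ and $m\ge4/\lambda$. The equation
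$$\lambda W=\mathcal D_\tau(B_r-EW)\tag2$$
has a unique solution $W(r)$, and $\nabla\mathcal L(r)=r-\mathcal YW(r)$. The function $\mathcal L$ is 1-strongly convex and is 2-smooth in each coordinate. Its minimizer $r^*$ satisfies
$$\mathcal L(r)-\mathcal L(r^*)\ge\tfrac12\|r-r^*\|^2+\tfrac\lambda4\|W(r)-W^*\|_F^2.\tag3$$
Moreover $\|r^*\|\le1$, $\|W^*\|_F\le\lambda^{-1/2}$ and $\mathcal L(0)-\mathcal L(r^*)\le1/\lambda$.

The proof is in Appendix A.

### B. Algorithm

The labels, the matrix entries and the binary trees of partial sums of squared entries are stored as finite words in a quantum random access memory. A *query* reads one word in superposition. For a stored $X$, both $X$ and $|X\rangle$ can be encoded with normalization 1 using $O(\log pq)$ queries [4,26]. When only queries are counted, these encodings are exact.

Let $L=C\log(2/\lambda\varepsilon)$ with $C$ large, and put
$$m=\lceil1600L^2/\lambda^2\rceil,\qquad \eta_t^2=\lambda^{-1}\big(1-\tfrac1{2m}\big)^t,\qquad R_t=1+2\sqrt L\,\eta_t .$$

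*Algorithm.* $r=\mathrm{TRAIN}(\lambda,\tau,\varepsilon)$.

1. Draw the $m$ pairs. Set $r=0$ and $t=0$.
2. Choose $a\le m$ uniformly. Compute $v=\mathrm{EVAL}(Y_a,r,R_t,\eta_t)$, an estimate of $\langle Y_a,W(r)\rangle$.
3. Replace $r_a$ by $(r_a+v/\sqrt m)/2$ and increase $t$ by one.
4. Repeat steps 2 and 3 until $\eta_t\le\varepsilon\sqrt{\lambda/L}/8$. Return the pairs and $r$.

**Theorem 2.** TRAIN makes $\tilde O(\lambda^{-4}\tau^{-1}\varepsilon^{-1})$ queries. With probability at least $0.9$, its output satisfies $\|W(r)-W^*\|_F\le\varepsilon/4$. A variant has the same guarantee and uses $\tilde O(\tau^{-1})\operatorname{poly}(1/\lambda,1/\varepsilon)$ queries and gates.

This is also proved in Appendix A. We now describe EVAL and the thresholding algorithm.

#### 1. Fixed-point evaluation

*Input.* A vector $r$, numbers $R\ge\max(1,\|r\|)$ and $\eta>0$, and a known linear combination $Y$ of stored matrices whose coefficients have $\ell_1$ norm at most 2.

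*Output.* An estimate of $\langle Y,W(r)\rangle$.

*Algorithm.* $v=\mathrm{EVAL}(Y,r,R,\eta)$.

1. Let $V$ denote the solution of Eq. (2) with the kink of $\mathcal D_\tau$ smoothed as in Appendix B. Use the state-conversion algorithm of Ref. [10] to generate a Gaussian wave packet centered at $\langle Y,V\rangle$.
2. Measure its position. Repeat and return the median.

**Theorem 3.** Suppose $\|W(r)\|_F\le R/\sqrt\lambda$ and $\|E\|_F\le\lambda/(2\Lambda)$, where $\Lambda=C\log[2+R/(\lambda\eta)]$. Then EVAL has error at most $\eta$ with probability at least $1-\xi$, using
$$\tilde O\Big(1+\frac{R^2}{\lambda^{3/2}\tau\eta}\Big)\log\frac1\xi$$
queries.

*Analysis.* The cost of step 1 is governed by a factorization norm of the change in $V$ between two inputs. Subtracting the two fixed-point equations bounds this norm by a source term plus half of itself. The factor $1/\tau$ occurs only in the source term, so it is paid once. Appendix B gives the proof.

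#### 2. QSVT algorithm

*Input.* A real matrix $A$ with $\|A\|_F=1$ and $s_*:=\|\mathcal D_\tau(A)\|_F\ge s$. It is given (a) in memory, (b) by an arbitrary unitary preparing $|A\rangle$, with inverse and controlled calls, or (c) as copies of $|A\rangle$.

*Output.* A state within trace distance $\varepsilon$ of $|\mathcal D_\tau(A)\rangle/s_*$.

In case (a), let
$$H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad g(x)=(1-\tau/|x|)_+,\qquad M=1/\tau,$$
and place $|A\rangle$ in the first block. In cases (b) and (c), let $H=AA^T$ and $M=1/\tau^2$, and let $g(x)=1-\tau/\sqrt x$ for $x>\tau^2$ and $0$ otherwise. In each case $g$ is $M$-Lipschitz and $(g(H)\otimes I)|A\rangle=|\mathcal D_\tau(A)\rangle$. In case (b), two calls encode $H$ [4].

*Algorithm for (a) and (b).* Let $J=\lceil\log_2(C/s\varepsilon)\rceil$. Appendix C constructs polynomials $0=P_0,P_1,\dots,P_J$ that approximate $g$ essentially from below.

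1. Encode $v_j=[(P_j-P_{j-1})(H)\otimes I]|A\rangle$ with normalization $2^{4-j}$.
2. Whenever $2^{4-j}>s$, find an estimate $e_j\ge0$ of $\|v_j\|$ within $s$, and change the normalization to $2(e_j+s)$.
3. Encode $\sum_jv_j$ and postselect, making at most $O(J^2\log(2/\varepsilon))$ attempts.

*Algorithm for (c).* Take $N+l$ copies, where $l=\lceil4s^{-2}\ln(2/\varepsilon)\rceil$ and $N=\lceil4lM^2/\varepsilon^2\rceil$. Let $S_{ij}$ swap the left registers of copies $i$ and $j$, and put $K_i=\frac1{i-1}\sum_{j<i}S_{ij}$.

1. For each $i>N$, coherently rotate a fresh flag qubit through the angle $\arcsin[g(K_i)/2]$.
2. Measure the flags and return the first copy whose flag is 1.

**Theorem 4.** These algorithms solve QSVT with (a) $\tilde O(1/\tau s\varepsilon)$ queries and gates, (b) $\tilde O(1/\tau^2s\varepsilon)$ calls and gates, and (c) $O[\log(2/\varepsilon)/(\tau^2s\varepsilon)^2]$ copies.

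*Analysis.* Level $j$ has degree about $2^jM$ but size about $2^{-j}$, so the expensive levels need little amplification. In case (c) the $K_i$ commute, which lets all $l$ attempts share the same $N$ copies. Appendix C gives the proof.

### C. Classification

After successful training, call $\mathrm{EVAL}(X-\bar X,r,2,\varepsilon/4)$ and estimate $\bar y$ within $\varepsilon/4$ by (F4). Since $\|X-\bar X\|_F\le2$, the sum is within $\varepsilon$ of $h(X)$. This costs $\tilde O(\lambda^{-3/2}\tau^{-1}\varepsilon^{-1})$ queries and gives the label of the exact SMM whenever $|h(X)|>\varepsilon$.

### D. Lower bounds

**Theorem 5.** Let $\ell=\log_2(2/\tau\varepsilon)$. There is a constant $c>0$ such that the following hold whenever $\tau,\varepsilon\le c\ell^{-6}$.

(i) If also $\varepsilon\le c\lambda\ell^{-6}$, estimating $h(X)$ within $\varepsilon$ with probability $2/3$ requires $\Omega(\ell^{-1/2}/\tau\varepsilon)$ queries in total, even for $n=2$.

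(ii) If $s\le c$, QSVT requires (a) $\Omega(\ell^{-1/2}/\tau s\varepsilon)$ queries, (b) $\Omega(\ell^{-3}/\tau^2s\varepsilon)$ calls, and (c) $\Omega[\ell^{-6}/(\tau^2s\varepsilon)^2]$ copies.

The hard instances are real, and their dimensions are polynomial in the inverse parameters.

The condition $\tau,\varepsilon\le c\ell^{-6}$ holds, for example, whenever $\tau$ and $\varepsilon$ are small and polynomially related. The proofs are in Appendices D and E.

## IV. CONCLUSIONS

For fixed $\lambda$ and in the range of Theorem 5, training and evaluating the least-squares SMM has quantum query complexity $\tilde\Theta(1/\tau\varepsilon)$. In the same range, the complexity of QSVT is determined jointly in $\tau$, $s$ and $\varepsilon$ for all three input models.

We do not know the best exponent of $\lambda$. We also have not shown that the query-optimal EVAL uses few gates; the gate-efficient variant keeps the factor $1/\tau$ but has higher powers of $1/\lambda$ and $1/\varepsilon$. Finally, we claim no exponential advantage over classical algorithms with sampling access [9].

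## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* The function $\mathcal R$ is the conjugate of a $\lambda/2$-strongly convex function that is at least $\lambda\|W\|_F^2/4$ and vanishes at 0. Hence $0\le\mathcal R(Z)\le\|Z\|_F^2/\lambda$, its gradient is the unique maximizer, and this gradient is $2/\lambda$-Lipschitz. At $Z=B_r$ the optimality condition is Eq. (2). This gives the formula for $\nabla\mathcal L$, the bound on $\mathcal L(0)-\mathcal L(r^*)$, and coordinate smoothness $1+4/(\lambda m)\le2$.

The optimality condition for $W^*$ is $\lambda W^*=\mathcal D_\tau(B-\Sigma W^*)$, which is Eq. (2) at $r=\mathcal YW^*$. Therefore $r^*=\mathcal YW^*$ and $W(r^*)=W^*$. A convex function with $2/\lambda$-Lipschitz gradient has Bregman divergence at least $\lambda/4$ times the squared difference of its gradients. This gives Eq. (3).

Finally, differentiate the objective along the ray through $W^*$ and apply Cauchy–Schwarz:
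$$\langle W^*,(\lambda+\Sigma)W^*\rangle\le\langle B,W^*\rangle\le\langle W^*,\Sigma W^*\rangle^{1/2}.$$
The left side is therefore at most 1. It dominates both $\lambda\|W^*\|_F^2$ and $\|r^*\|^2=\langle W^*,(\Sigma-E)W^*\rangle$. ∎

*Proof of Theorem 2.* By Markov's inequality, $\|E\|_F\le\lambda/2L$ with probability at least $0.99$. Assume this holds. The number $T$ of steps satisfies $T/2m\le1+\ln(64L/\lambda^2\varepsilon^2)$. If the constant in $L$ is large, then $100(1+T/2m)\le L$, and $\Lambda\le L$ in every call to EVAL.

First consider the process in which any estimate with error above $\eta_t$ is replaced by the exact value. A step subtracts $(\partial_a\mathcal L+e)/2$ from $r_a$, where $|e|\le\eta_t/\sqrt m$. By coordinate smoothness, $\mathcal L$ decreases by at least $[(\partial_a\mathcal L)^2-e^2]/4$. Write $G_t=\mathcal L(r^{(t)})-\mathcal L(r^*)$. Strong convexity gives $\|\nabla\mathcal L\|^2\ge2G_t$, so
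$$\mathbb E_tG_{t+1}\le\big(1-\tfrac1{2m}\big)G_t+\frac{\eta_t^2}{4m}.$$
Thus $G_t/\eta_t^2+(T-t)/2m$ is a nonnegative supermartingale with initial value at most $L/100$. By the maximal inequality, with probability at least $0.99$ we have $G_t\le L\eta_t^2$ for all $t\le T$.

While this bound holds, Eq. (3) gives $\|r^{(t)}\|\le R_t$ and $\|W(r^{(t)})\|_F\le R_t/\sqrt\lambda$. Theorem 3 then applies with $\xi=1/(100T)$, so the actual process agrees with the modified one except with further probability $0.01$. At the last step, Eq. (3) gives error at most $2\eta_T\sqrt{L/\lambda}\le\varepsilon/4$.

Since $R_t^2/\eta_t=\tilde O(\eta_t+1/\eta_t)=\tilde O(\lambda^{-1/2}\varepsilon^{-1})$, each step costs $\tilde O(\lambda^{-2}\tau^{-1}\varepsilon^{-1})$ queries. There are $T=\tilde O(\lambda^{-2})$ steps.

For the variant, enlarge $m$ to $\operatorname{poly}(1/\lambda,1/\varepsilon)$ so that also $\|E\|_F\le\lambda^{3/2}\eta/(4R)$ in every call. Equation (2) and the nonexpansiveness of $\mathcal D_\tau$ give $\|W(r)-\mathcal D_\tau(B_r)/\lambda\|_F\le\eta/4$. It therefore suffices to estimate $\langle Y,\mathcal D_\tau(B_r)\rangle$ within $\lambda\eta/2$. Both $B_r$ and $|B_r\rangle$ have encodings with normalization $a=O(R)$. Apply (F2) and (F4) with a polynomial from Appendix C for threshold $\tau/a$ and uniform error $c\lambda\eta/a$. Its degree is $\tilde O(\tau^{-1})\operatorname{poly}(1/\lambda,1/\varepsilon)$. ∎

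## APPENDIX B: PROOF OF THEOREM 3

*Smoothing.* We may assume $\|Y\|_F\le1$ and $\eta\le R/\sqrt\lambda$. We may also assume that the matrices are symmetric, because the isometry $X\mapsto2^{-1/2}\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ preserves Eq. (2) with $\tau$ replaced by $\tau/\sqrt2$.

Put $\delta=\lambda\tau\eta/(12R)$. Let $f$ be the odd function with $f'(a)=\min\{1,(|a|-\tau)_+/\delta\}$. In this appendix let $g(a)=f(a)/a\in[0,1]$.

The function $f$ is 1-Lipschitz on symmetric matrices in Frobenius norm. Hence $V\mapsto f(B_r-EV)/\lambda$ is a $1/2$-contraction. Call its fixed point $V$ and put $Z=B_r-EV$. Since $|f(a)-\mathcal D_\tau(a)|\le\delta|a|/\tau$ and $\|B_r-EW(r)\|_F\le3R$, we get
$$\|V-W(r)\|_F\le\eta/2,\qquad\|V\|_F\le2R/\sqrt\lambda,\qquad\|Z\|_F\le4R.$$

Next we use the Fourier bound $|\hat u(t)|\le\min\{\|u\|_1,\|u'\|_1/|t|,\operatorname{Var}(u')/t^2\}$, where Var is total variation. For $u=1-f'$ the three numerators are $O(\tau)$, $O(1)$ and $O(1/\delta)$. For $u=g'$ they are $O(1)$, $O(1/\tau)$ and $O(1/\tau\delta)$. To see this, note that $g$ increases with $|a|$, vanishes on $[-\tau,\tau]$, and satisfies $g''=(f''-2g')/a$. Integrating over $t$ gives measures with
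$$f'(a)=\int e^{ita}d\mu_f(t),\quad g'(a)=\int e^{ita}d\mu_g(t),\qquad\|\mu_f\|\le\Lambda,\quad\|\mu_g\|\le\Lambda/\tau.\tag{B1}$$

*The factorization norm.* Fix $r$ and the sampled indices. Let $x,x'$ range over the finitely many memory contents that satisfy the hypotheses. For a family of matrices $S_{xx'}$ with $S_{xx}=0$, let $\Gamma(S)$ be the infimum of
$$\max_x\Big\|\sum_jU_{xj}^\dagger U_{xj}\Big\|^{1/2}\ \max_{x'}\Big\|\sum_jQ_{x'j}^\dagger Q_{x'j}\Big\|^{1/2}$$
over all factorizations $S_{xx'}=\sum_{j:x_j\ne x'_j}U_{xj}^\dagger Q_{x'j}$. This is a finite-valued norm [10,11]. Theorem 4.1 of Ref. [10] states that unit vectors $\phi_x$ can be generated to any fixed constant error with $O[1+\Gamma(1-\langle\phi_x|\phi_{x'}\rangle)]$ queries.

Write $\Gamma_v(S)=\Gamma(|S\rangle)$, and let norms of input-dependent matrices mean their maxima over inputs. Directly from the definition,
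$$\Gamma(A_xS_{xx'}M_{x'})\le\|A\|\,\Gamma(S)\,\|M\|,\qquad\Gamma(S\otimes I)\le\Gamma(S),\qquad\Gamma(S_{x'x}^\dagger)=\Gamma(S).\tag{B2}$$
The identity $|SM\rangle=(S\otimes I)|M\rangle$ then gives
$$\Gamma_v(A_xS_{xx'})\le\|A\|\,\Gamma_v(S),\qquad\Gamma_v(S_{xx'}M_{x'})\le\Gamma(S)\,\|M\|_F.\tag{B3}$$

Put $d_{xx'}=|V_x-V_{x'}\rangle$ and $\gamma=\Gamma(d)$. For any linear maps $F_{x'}$ we have $F_{x'}d_{xx'}=(I\otimes d_{xx'}^T)|F_{x'}\rangle$. Also $d_{xx'}^T=-d_{x'x}^\dagger$. Hence Eq. (B2) gives
$$\Gamma(F_{x'}d_{xx'})\le\|F\|_F\,\gamma.\tag{B4}$$

If $C_x$ is a block of a $Q$-query circuit, then $\Gamma(C_x-C_{x'})\le2Q$. Indeed, telescope over the queries and use $O_x-O_{x'}=\sum_{j:x_j\ne x'_j}(O_x\Pi_j-\Pi_jO_{x'})$, where $\Pi_j$ projects onto address $j$. So the differences of each $Y_{ij}$ have $\Gamma,\Gamma_v=\tilde O(1)$, and those of $B_r$ have $\Gamma,\Gamma_v=\tilde O(R)$.

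*The source term.* Write
$$Z_x-Z_{x'}=S_{xx'}-E_{x'}(V_x-V_{x'}),\qquad S_{xx'}=B_{r,x}-B_{r,x'}-(E_x-E_{x'})V_x .$$
We have $E=\sum_ac_a|Y_a\rangle\langle Y_a|$, where $a$ ranges over all pairs, $\sum|c_a|\le2$, and the $c_a$ do not depend on the input. Therefore
$$(E_x-E_{x'})V_x=\sum_ac_a\big[\langle V_x,Y_{a,x}\rangle(Y_{a,x}-Y_{a,x'})+\langle V_x,Y_{a,x}-Y_{a,x'}\rangle Y_{a,x'}\big].$$
By Eqs. (B2) and (B3), both $\Gamma(S)$ and $\Gamma_v(S)$ are $\tilde O(R/\sqrt\lambda)$.

*The fixed point.* For $\phi\in\{f,g\}$ define
$$\mathcal T_\phi(M)=\iint_0^1e^{iutZ_x}Me^{i(1-u)tZ_{x'}}\,du\,d\mu_\phi(t),$$
where $u$ runs over $[0,1]$ and $t$ over $\mathbb R$. In the eigenbases of $Z_x$ and $Z_{x'}$, this multiplies the entries of $M$ by the divided differences $\phi[a,b]$. Consequently $\mathcal T_f(Z_x-Z_{x'})=f(Z_x)-f(Z_{x'})$. Using $f[a,b]=g(a)+g[a,b]\,b$, we obtain
$$\lambda(V_x-V_{x'})=g(Z_x)S_{xx'}+\mathcal T_g(S_{xx'})Z_{x'}-\mathcal T_f\big(E_{x'}(V_x-V_{x'})\big).$$

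Apply $\Gamma_v$ to both sides. In the last term use Eq. (B4) with the map $M\mapsto(E_{x'}M)e^{i(1-u)tZ_{x'}}$, whose Frobenius norm is $\|E_{x'}\|_F$. Together with Eqs. (B1)–(B3), this gives
$$\lambda\gamma\le\Gamma_v(S)+\frac{4R\Lambda}\tau\Gamma(S)+\Lambda\|E\|_F\,\gamma .$$
The last term is at most $\lambda\gamma/2$, and $\gamma$ is finite. Hence $\gamma=\tilde O(R^2\lambda^{-3/2}\tau^{-1})$.

*Estimation.* Let $v_x=\langle Y_x,V_x\rangle$. The identity
$$v_x-v_{x'}=\langle Y_x,V_x-V_{x'}\rangle+\langle Y_x-Y_{x'},V_{x'}\rangle$$
and Eq. (B2) give $\Gamma(v_x-v_{x'})=\tilde O(R^2\lambda^{-3/2}\tau^{-1})$.

Let $\phi_x$ be the square root of the normal density with mean $v_x$ and standard deviation $\eta/10$. These functions span a finite-dimensional space. With $t$ a centered normal variable of standard deviation $5/\eta$,
$$1-\langle\phi_x|\phi_{x'}\rangle=\mathbb E_t\big[1-e^{it(v_x-v_{x'})}\big]=-i\,\mathbb E_t\int_0^te^{iuv_x}(v_x-v_{x'})e^{-iuv_{x'}}du .$$
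Its $\Gamma$ norm is at most $(5/\eta)\Gamma(v_x-v_{x'})$. Generating $\phi_x$ and measuring it gives $v_x$ within $\eta/2$ with probability above $2/3$. The median of $O(\log(1/\xi))$ trials completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 4

*The polynomials.* Let $\xi=2^{-J}$ and $w=2^{-j}/M$. With $T_k$ the Chebyshev polynomial, let $\mathcal K(u)$ be the probability density on $[-\pi,\pi]$ proportional to $T_k(1+\cos u-\cos w)^2$. Before normalization this function is at most 1 for $|u|\ge w$ and at least $e^{ckw}/4$ for $|u|\le w/2$. So some $k=O(w^{-1}\log(1/w\xi))$ leaves mass at most $\xi$ outside $[-w,w]$. Define
$$P_j(\cos\theta)=\int\mathcal K(u)\big[g(\cos(\theta-u))-2^{-j}\big]_+du .$$
This polynomial has degree $\tilde O(2^jM)$. The Lipschitz bound on $g$ gives
$$\max\{0,\ g-2^{1-j}-\xi\}\le P_j\le g+\xi\quad\text{on }[-1,1],$$
and $P_0=0$ satisfies the same inequalities. Therefore $|P_j-P_{j-1}|\le\min\{2^{3-j},g+\xi\}$ and $|P_J-g|\le3\xi$.

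*Cases (a) and (b).* The bound $2^{3-j}$ and (F2) justify step 1. The bound $g+\xi$ gives $\|v_j\|\le2s_*$. After step 2, every normalization is therefore at most $8s_*$. By (F3) and (F4), level $j$ costs
$$\tilde O\big(2^jM\max\{1,2^{-j}/s\}\big)=\tilde O(M/s\varepsilon).$$
The sum $\sum_jv_j$ is within $3\xi\le s\varepsilon/8$ of $|\mathcal D_\tau(A)\rangle$, and its normalization is at most $8Js_*$. Each postselection succeeds with probability $\Omega(J^{-2})$, which proves the claim.

*Case (c).* Let $\Psi=|A\rangle^{\otimes(N+l)}$. Let $\rho_i$ be $AA^T$ on the left register of copy $i$, and let $\rho'_i$ be $A^TA$ on its right register. Then $\rho_i\Psi=\rho'_i\Psi$.

Averaging $S_{ij}$ over copy $j$ gives $\rho_i$. The vectors $(S_{ij}-\rho_i)\Psi$ for $j<i$ are thus orthogonal, and each has squared norm $1-\operatorname{tr}(AA^T)^3$. It follows that
$$\|(K_i-\rho'_i)\Psi\|^2\le1/N\qquad(i>N).$$

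The $K_i$ are rescaled Jucys–Murphy elements, so they commute with one another [17]. They also commute with every $\rho'_j$, which acts on different registers. All these observables therefore have a joint distribution in $\Psi$.

Let $\varphi=\arcsin(g/2)$, which is $M$-Lipschitz. Compare the algorithm with an ideal one that rotates through $\varphi(\rho'_i)$. With $\Delta_i=\varphi(K_i)-\varphi(\rho'_i)$, the squared distance between their states after step 1 is
$$2-2\,\mathbb E\prod_i\cos\Delta_i\le\sum_i\mathbb E\Delta_i^2\le lM^2/N\le\varepsilon^2/4 .$$
In the ideal algorithm each flag is independently 1 with probability $s_*^2/4$, and it then leaves exactly the target state. All flags are 0 with probability at most $\varepsilon/2$. ∎

## APPENDIX D: PROOF OF THEOREM 5 FOR MEMORY QUERIES

Here and in Appendix E, let $k=2\lceil5\ell\rceil$, and let $d$ be the power of 4 with $1/8<\tau\sqrt d\le1/4$. The large constants $C_1,C_2$ are chosen first, and the constant of Theorem 5 is chosen last.

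We use the following bound [28, Sec. 4.4]. There is an absolute constant $K$ such that an $N\times N$ matrix with independent centered entries bounded by 2 has norm at most $K\sqrt N$, except with probability $4e^{-N}$. The same holds for symmetric matrices with independent upper entries.

*A distribution.* Let $0<w\le1/32$ and $j\sim\mathrm{Bin}(k,1/2)$. Put $x=w(2j-k)/k$ and $\pi(x)=(-1)^j$. Then $\mathbb E[\pi F]$ is $2^{-k}$ times the $k$th finite difference of $F$ with step $2w/k$. In particular,
$$\nu:=\mathbb E[\pi x_+]\quad\text{satisfies}\quad|\nu|=\frac wk\,2^{1-k}\binom{k-2}{k/2-1}\ge\frac{cw}{k^{3/2}}.\tag{D1}$$

Now let $F$ be a polynomial of degree at most $2Q$ that is bounded by 1 on $[-1/8,1/8]$. If $2Q<k$, then $\mathbb E[\pi F]=0$. Otherwise, Bernstein's ellipse estimate gives $|F(z)|\le e^{CQ|\operatorname{Im}z|}$ for $|z|\le1/16$. Cauchy's estimate on circles of radius $k/(64Q)$ then gives $|F^{(k)}|\le(CQ)^k$ on $[-w,w]$. In both cases,
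$$|\mathbb E[\pi F]|\le(CQw/k)^k\le2^{-k}\qquad\text{if }Q\le ck/w.\tag{D2}$$

*The matrices.* Let $\chi_0,\dots,\chi_{d-1}\in\{\pm1\}^d$ be the characters of $\mathbb F_2^{\log_2d}$. Choose signs $\varsigma_i$ from the inner-product bent function, so that every entry of $\sum_i\varsigma_i\chi_i$ is $\pm\sqrt d$. For a power of two $D$ and $\theta\in[\tau,2\tau]$, put
$$U_i=\frac{\varsigma_i}{dD}\,\chi_i\chi_i^T\otimes\mathbf 1_D\mathbf 1_D^T,\qquad\bar A=\sum_i(\theta+x_i)U_i .$$
The $x_i$ will be independent, symmetric and bounded by $w\le\beta/\sqrt d$, where $\beta=C_1\varepsilon k^{3/2}$. We also allow $x_0$ to be a constant in $[0,1/4]$. Since $w<\tau$, the displayed sum is a singular value decomposition.

Let $A$ have independent entries $\pm1/(dD)$ whose means are the entries of $\bar A$, clipped to the allowed interval if necessary. Then $\|A\|_F=1$. The terms $\theta$ and a constant $x_0$ contribute at most $3/4$ to each entry of $dD\bar A$. By Hoeffding's inequality, the random $x_i$ contribute at most $1/8$ to every entry, except with probability $2de^{-1/(128\beta^2)}\le2^{-k}$. The same is true if one coordinate is omitted.

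Without clipping, $\|A-\bar A\|\le K/\sqrt{dD}$ except with probability $4e^{-dD}$. For $0\le\alpha\le1$, the matrix $M=\mathcal D_\tau(\alpha A)-\mathcal D_\tau(\alpha\bar A)$ has rank at most $2/\tau^2$. Proximal maps are firmly nonexpansive, so $\|M\|_F^2\le\alpha\langle M,A-\bar A\rangle$. Hence
$$\|M\|_F\le\sqrt2\,\|A-\bar A\|/\tau.\tag{D3}$$
A polynomially large $D$ makes this error and its failure probability negligible below.

Every memory word depends on at most one sign of $A$. The expectation of an observable of norm at most 1 after $Q$ queries is thus a multilinear polynomial of degree at most $2Q$ in the signs [21]. Let $F(x)$ be its average over $A$. Fix $i$, and fix the other coordinates in the Hoeffding event. No clipping then occurs for $|x_i|\le1/8$, so Eq. (D2) applies in the variable $x_i$. If $x_i$ has the binomial law above and $Q\le ck/w$, we conclude that
$$|\mathbb E[\pi(x_i)F(x)]|\le2^{1-k}.\tag{D4}$$

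*Part (ii)(a).* Take $\theta=\tau$, $x_0=2s$ and $w=\beta s/\sqrt d$. Give the other coordinates the binomial law. Then
$$\mathcal D_\tau(\bar A)=2sU_0+\sum_{i\ne0}(x_i)_+U_i,$$
and by Eq. (D3) the matrix $A$ satisfies the promise except with negligible probability.

Let $\varrho$ be the output averaged over $A$, and put $F_i=\operatorname{Re}\langle U_i|\varrho|U_0\rangle$. Correctness implies
$$\mathbb E\big\|\big(F_i-(x_i)_+/2s\big)_{i\ne0}\big\|_2\le C\varepsilon+\beta^3,$$
where $\beta^3$ accounts for normalizing the target. Take the inner product with $(\pi(x_i))_{i\ne0}/\sqrt d$. If $Q\le ck/w$, Eqs. (D1) and (D4) give
$$cC_1\varepsilon\le C\varepsilon+\beta^3+2^{1-k}\sqrt d .$$
The last two terms are each at most $\varepsilon$, so this fails for large $C_1$. Thus $Q>ck/w$, as claimed.

*Part (i).* Use the examples $(A,+1)$ and $(-A,-1)$, and the new matrix $X=A$. Then $\lambda W^*=\mathcal D_\tau(\alpha A)$ with $\alpha=1-h(A)$. So $\alpha$ is the zero of
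$$\psi(\alpha)=\langle A,\mathcal D_\tau(\alpha A)\rangle-\lambda(1-\alpha),$$
which is increasing and 2-Lipschitz.

Take $w=\beta/\sqrt d$ and $\mu=\mathbb Ex_+$. Set $\alpha_0=1-\tau d\mu/\lambda$, which lies in $[1/2,1]$, and set $\theta=\tau/\alpha_0$. Consider two product priors: all $x_i$ are conditioned on $\pi=+1$, or all are conditioned on $\pi=-1$. Both conditional laws are symmetric because $k$ is even. By Eq. (D3) and $\|\mathcal D_\tau(\alpha_0\bar A)\|_*\le1/\tau$, up to an error of at most $\varepsilon$,
$$\psi(\alpha_0)=\tau\sum_i\big[(x_i)_+-\mu\big]+\alpha_0\sum_i(x_i)_+^2 .$$

The second term is at most $\beta^2\le\varepsilon$. The first has mean $\pm\tau d\nu$, of modulus at least $10\varepsilon$ for large $C_1$, and standard deviation at most $\tau\beta\le\varepsilon/10$. So with probability at least $0.97$ we have $|\alpha-\alpha_0|>3\varepsilon$, on a side determined by the prior. An $\varepsilon$-estimate of $h(A)$ therefore distinguishes the priors with constant advantage.

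Now change the prior one coordinate at a time. If $Q\le ck/w$, Eq. (D4) bounds the total advantage by $4d\,2^{-k}$, a contradiction. ∎

## APPENDIX E: PROOF OF THEOREM 5 FOR COPIES AND STATE PREPARATION

For a scalar or matrix function $F$ of uniform signs $z=(z_e)$, write $\|F\|_2^2=\mathbb E\|F\|_F^2$. Let $F^{>k}$ be its Fourier part of degree above $k$. We show that the output of a cheap algorithm has almost no such part, while the thresholded matrix does.

**Lemma 1.** Let $\phi_z=\phi_0+a\sum_ez_e|e\rangle$ be unit vectors, where the $|e\rangle$ are orthonormal and orthogonal to $\phi_0$. If $Na^2\le1/128$, then $F(z)=\langle\phi_z^{\otimes N}|M|\phi_z^{\otimes N}\rangle$ satisfies $\|F^{>k}\|_2\le2^{1-k}\|M\|$.

*Proof.* The bosonic coherent state of amplitude $\sqrt{2N}\phi_z$ contains a Poisson number of copies of $\phi_z$. This number is at least $N$ with a fixed probability of at least $1/2$. So $F$ is exactly the expectation in that state of an operator $M'$ with $\|M'\|\le2\|M\|$.

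The coherent state is a product over modes. Mode $e$ has the form $\sqrt{1-u}\,|\mathrm{even}\rangle+z_e\sqrt u\,|\mathrm{odd}\rangle$ with $u\le2Na^2\le1/64$, and the remaining modes do not depend on $z$. Let $p_U$ be the probability that $U$ is the set of odd modes. Then
$$\hat F(S)=\sum_U\sqrt{p_Up_{U\triangle S}}\,M'_{U,U\triangle S},\qquad\sum_U\sqrt{p_Up_{U\triangle S}}=\big(2\sqrt{u(1-u)}\big)^{|S|}\le4^{-|S|}.$$
Cauchy–Schwarz and the inequality $\sqrt{p_Up_{U'}}\le(p_U+p_{U'})/2$ give
$$\sum_S4^{|S|}|\hat F(S)|^2\le\sum_{U,U'}\sqrt{p_Up_{U'}}\,|M'_{UU'}|^2\le\|M'\|^2.\qquad∎$$

**Lemma 2.** Let $G$ be the symmetric $d\times d$ matrix with zero diagonal and off-diagonal entries $z_e/\sqrt d$. For some $t\in[-K,K]$,
$$\|[(G-tI)_+]^{>k}\|_2\ge c\sqrt d/k^3 .$$

*Proof.* Put $\omega=64k$ and $\Phi=e^{i\omega G}$. The hypothesis on $\tau$ gives $d\ge64\omega^3$. Write $G=\sum_eG_e$, where $G_e$ holds the two entries containing $z_e$. A superscript $e$ denotes a flip of $z_e$. The operator $\mathcal N\Phi=\frac12\sum_e(\Phi-\Phi^e)$ multiplies each Fourier term by its degree.

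Let $\mathcal T$ be the derivative of $G\mapsto e^{i\omega G}$. Two applications of Duhamel's formula give
$$\Phi^e-\Phi=-2\mathcal T(G_e)+Q_e,\qquad Q_e=-4\int_{t_0+t_1+t_2=\omega}e^{it_0G}G_ee^{it_1G^e}G_ee^{it_2G},$$
where the simplex has measure $\omega^2/2$. Hence $\sum_e\|Q_e\|_F^2\le4\omega^4$. Since $\sum_eG_e^2\le I$, the operator Cauchy–Schwarz inequality gives $\|\sum_eQ_e\|\le2\omega^2$. Together with $\mathcal T(G)=i\omega G\Phi$ and $\|G\|_F^2\le d$, this yields
$$\|\mathcal N\Phi\|_2\le2\omega^2\sqrt d .$$

At least $3d/4$ eigenvalues of $G$ lie in $[-2,2]$. Splitting this interval into $4\omega$ equal parts shows that at least $9d^2/(64\omega)$ ordered pairs of eigenvalues are within $1/\omega$ of each other. For each such pair, the divided difference of $e^{i\omega x}$ has modulus at least $0.95\omega$. The squared Hilbert–Schmidt norm of $\mathcal T$ on symmetric matrices is thus at least $d^2\omega/16$.

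The matrices $\sqrt{d/2}\,G_e$ and the diagonal matrix units form an orthonormal basis of that space, and the latter contribute at most $d\omega^2$. Hence $\sum_e\|2\mathcal T(G_e)\|_F^2\ge d\omega/2-8\omega^2$. It follows that
$$\mathbb E\operatorname{tr}\Phi^\dagger\mathcal N\Phi=\tfrac14\sum_e\|\Phi-\Phi^e\|_2^2\ge\tfrac14\big(d\omega/4-4\omega^2-4\omega^4\big)\ge2kd .$$
Degrees up to $k$ contribute at most $kd$. By Cauchy–Schwarz, $\|\Phi^{>k}\|_2\ge kd/\|\mathcal N\Phi\|_2\ge\sqrt d/(128\omega)$.

When $\|G\|\le K$, Taylor's formula writes $\Phi$ as a fixed affine function of $G$ minus $\omega^2\int_{-K}^Ke^{i\omega t}(G-tI)_+\,dt$. The complementary event has probability at most $4e^{-d}$, and both sides are bounded by a polynomial in $d$. Taking the part of degree above $k$ proves the lemma. ∎

*The instance.* Let $\beta=C_2\varepsilon k^3$ and $\Delta=\beta s(G-tI)/\sqrt d$, with $t$ from Lemma 2. Put
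$$A=0\oplus(\tau+s)\oplus(\tau I_d+\Delta)\oplus\vartheta I_{\lceil\tau^{-2}\rceil},$$
where $\vartheta\le\tau$ makes $\|A\|_F=1$. The value of $\vartheta$ does not depend on $z$, because $\operatorname{tr}G$ and $\|G\|_F$ do not. The promise $s_*\ge s$ always holds. When $\|G\|\le K$, we have $\|\Delta\|\le\tau$ and $\mathcal D_\tau(A)=0\oplus s\oplus\Delta_+\oplus0$.

Let $|o\rangle$ be the basis state of the entry $\tau+s$, and let $\varrho$ be the output. For indices $i,j$ in the $d\times d$ block put $F_{ij}(z)=\operatorname{Re}\langle i,j|\varrho|o\rangle$. Correctness gives $\|F-\Delta_+/s\|_2\le C(\varepsilon+\beta^3)$, and $\beta^3\le\varepsilon$. For large $C_2$, Lemma 2 therefore implies
$$\|F^{>k}\|_2\ge c\beta/k^3-2C\varepsilon\ge\varepsilon.\tag{E1}$$

*Part (ii)(c).* The state $|A\rangle$ has the form in Lemma 1 with $a^2=2\beta^2s^2/d^2$. If $N$ copies sufficed with $Na^2\le1/128$, then $\|F^{>k}\|_2\le2^{1-k}d<\varepsilon$. This contradicts Eq. (E1), so $N=\Omega(d^2/\beta^2s^2)$.

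*Part (ii)(b).* The all-zero basis state $|0\rangle$ is orthogonal to $|A\rangle$. With $\phi=(|0\rangle-|A\rangle)/\sqrt2$, the self-inverse unitary $U=I-2|\phi\rangle\langle\phi|$ prepares $|A\rangle$ from $|0\rangle$.

Suppose an algorithm makes $Q$ calls to $U$. Let $\Pi$ project onto the symmetric subspace of the query register and $Q$ further registers. The operator $\langle\phi^{\otimes Q}|\Pi|\phi^{\otimes Q}\rangle$ equals 1 on $\phi$ and $1/(Q+1)$ on its orthogonal complement. Hence, exactly,
$$U=\big\langle\phi^{\otimes Q}\big|\,(1+2/Q)(I-\Pi)-\Pi\,\big|\phi^{\otimes Q}\big\rangle .$$
The operator inside has norm $1+2/Q$, and so does its controlled version.

Each $F_{ij}$ is an expectation containing $2Q$ occurrences of $U$. Substitute the identity above for each occurrence, on fresh registers. This puts $F_{ij}$ in the form of Lemma 1 with $N=2Q^2$, $\|M\|\le(1+2/Q)^{2Q}\le e^4$ and $a^2=\beta^2s^2/d^2$. Since $2^{1-k}e^4d<\varepsilon$, Eq. (E1) forces $Q=\Omega(d/\beta s)$. ∎

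## REFERENCES

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[3] P. Rebentrost, M. Mohseni, and S. Lloyd, Phys. Rev. Lett. **113**, 130503 (2014).

[4] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, STOC 2019, arXiv:1806.01838.

[5] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li, ICML 2015, pp. 938–947.

[6] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **96**, 032301 (2017).

[7] B. Duan, J. Yuan, Y. Liu, and D. Li, arXiv:1711.08896.

[8] Y. Zhang, T. Song, and Z. Wu, *An improved quantum algorithm for support matrix machines*, Quantum Inf. Process. **20** (2021).

[9] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, arXiv:1910.06151.

[10] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, FOCS 2011, arXiv:1011.3020.

[11] A. Belovs, arXiv:1504.06943.

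[12] A. B. Aleksandrov and V. V. Peller, Russian Math. Surveys **71**, 605 (2016).

[13] O. Shamir, N. Srebro, and T. Zhang, ICML 2014.

[14] Yu. Nesterov, SIAM J. Optim. **22**, 341 (2012).

[15] A. Ambainis, STACS 2012, arXiv:1010.4458.

[16] K. Chen, M. Gao, T. Li, Q. Wang, and X. Wang, arXiv:2605.03685.

[17] A.-A. A. Jucys, Rep. Math. Phys. **5**, 107 (1974).

[18] M. Fanizza, R. O'Donnell, and C. Wadhwa, arXiv:2607.29680.

[19] Q. Wang, arXiv:2608.02600.

[20] A. Bakshi, A. V. Singh, and X. Tan, arXiv:2609.30171.

[21] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM **48**, 778 (2001).

[22] T. T. Cai and M. G. Low, Ann. Statist. **39**, 1012 (2011).

[23] Q. Wang and Z. Zhang, arXiv:2308.01794; E. Tang, J. Wright, and M. Zhandry, arXiv:2510.07622.

[24] Z. Ji, Y.-K. Liu, and F. Song, CRYPTO 2018.

[25] J.-F. Cai, E. J. Candès, and Z. Shen, SIAM J. Optim. **20**, 1956 (2010).

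[26] I. Kerenidis and A. Prakash, arXiv:1603.08675.

[27] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[28] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
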